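# The √k Price of Sharing Common Mechanisms Among All Coalitions of Analysts

Claude

*Autonomous unpublished manuscript*

## Abstract

A data curator who serves several analysts would like to pay only once for information that their queries have in common. For one group of linear Gaussian mechanisms, the decomposition of Xiao, Wang, Zhang and Kifer makes this possible: the group's common mechanism is run once, and each member also gets a residual mechanism. But the curator may not know which analysts will later pool their answers. Can one release give every coalition the savings of its own decomposition?

We show that it cannot, and we determine the worst-case loss almost exactly. For any $k$ linear Gaussian mechanisms, a closed-form correlation of their noise keeps every coalition's privacy cost matrix within a factor $1+\frac12\sqrt{k-1}$ of each of its decompositions. When $k$ is the square of a prime power, no factor below $\frac12(1+\sqrt k)$ can be guaranteed for per-record zCDP. The two bounds differ by less than $1/2$.

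For ordinary zCDP, with each coalition compared to the best Gaussian release designed for it alone, the worst-case factor is $\Theta(\sqrt k)$. The lower bounds hold at every privacy budget for jointly Gaussian noise, and for arbitrary releases as the budgets tend to zero.

## 1 Introduction

Suppose a statistical agency has promised a noisy table to each of $k$ analysts. Analyst $i$ is to receive the output of a linear Gaussian mechanism $\mathcal M_i$. These promises fix the distribution of each table, but the agency may still choose how the tables are correlated. That choice determines how much is disclosed if a coalition $T$ of analysts compares notes.

If $T$ is known in advance, the agency can use the common mechanism of Xiao, Wang, Zhang and Kifer [1]:

1. Run once a mechanism $\mathcal M_*$ that can be answered from every $\mathcal M_i$ with $i\in T$.
2. For each $i\in T$, run the residual mechanism that supplies the rest of $\mathcal M_i$.
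3. Rebuild each table from the shared output and its own residual.

No analyst loses accuracy, and $\mathcal M_*$ is charged once instead of $|T|$ times. Xiao et al. developed the decomposition in order to choose between mechanisms. They note that it extends to more than two, and they suggest using it to avoid paying twice for overlapping requests [1, Section 3.5.1].

Different coalitions have different common mechanisms, and these make competing demands on each analyst's noise. This paper asks how far the decomposition can be extended from one coalition to all of them at once. Independent noise loses a factor of at most $k$. When all analysts ask the same queries at different noise levels, nothing need be lost [5, 7]. We know of no earlier nontrivial upper or lower bound for general mechanisms.

Our contributions are as follows.

- We give a closed-form release that is within a factor $1+\frac12\sqrt{k-1}$ of every decomposition of every coalition. The bound holds in the Loewner order, and hence for each record type (Theorem 5.1).
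- For $k=q^2$ with $q$ a prime power, we show that no per-record guarantee below $\frac12(1+\sqrt k)$ is possible (Theorem 6.1). For $k=2$, this formula is the exact worst-case factor (Proposition 3.4).
- For ordinary zCDP, we compare each coalition with the best Gaussian release designed for it. A factor $128\sqrt k$ is always achievable, by a construction that we do not know how to run efficiently (Theorem 5.2). For $k=q^2$, a factor $\frac14(1+\sqrt k)$ can be necessary even with equal budgets (Theorem 6.2).
- For ordinary zCDP compared with the decomposition itself, the worst-case loss is still $\Omega(k^{1/6})$ (Theorem 6.3). We do not determine the exponent in this case.

For releases that are not jointly Gaussian, the lower bounds use small budgets.

Section 2 gives background, Section 3 defines the problem, and Section 4 discusses related work. Section 5 presents the algorithms and Section 6 the lower bounds. Section 7 concludes. Proofs are in the appendices.

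## 2 Notation and Background

A dataset is a vector $x$ of nonnegative integer counts over $d$ record types. The $j$th standard basis vector is $e_j$. We write $A\preceq B$ if $B-A$ is positive semidefinite. The pseudoinverse, conjugate transpose and operator norm of $A$ are $A^\dagger$, $A^*$ and $\|A\|$.

### 2.1 Differential Privacy

**Definition 2.1 (zCDP [2] and its personal version [3]).** The *personal parameter* of a mechanism for record type $j$ is the least $\rho_j$ with the following property. For all datasets with $x'-x=\pm e_j$ and all $\gamma>1$, the Rényi divergence of order $\gamma$ between the outputs on $x$ and $x'$ is at most $\gamma\rho_j$. The *ordinary parameter* is $\max_j\rho_j$.

### 2.2 The Linear Gaussian Mechanism

After an invertible linear change of its output, a linear Gaussian mechanism has the form
$$\mathcal M_i(x)=B_ix+\mathcal N(0,I).$$
Its *privacy cost matrix* is $C_i=B_i^\top B_i$.

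We also need noise with a general, possibly singular, covariance $\Sigma$. Define
$$\operatorname{cost}(\Sigma,v)=\sup_w\frac{\langle w,v\rangle^2}{w^\top\Sigma w},\qquad\text{with } 0/0=0. \tag{1}$$
The mechanism $Bx+\mathcal N(0,\Sigma)$ has $\rho_j=\frac12\operatorname{cost}(\Sigma,Be_j)$. For invertible $\Sigma$, this is half the $j$th diagonal entry of the cost matrix $B^\top\Sigma^{-1}B$ [2, 4].

We use two facts from [1]. A linear Gaussian mechanism with cost matrix $N$ can be answered from $\mathcal M_i$ exactly when $N\preceq C_i$. In that case, running it together with an independent *residual* mechanism of cost matrix $C_i-N$ is equivalent to running $\mathcal M_i$.

## 3 Problem Definition and Solution Overview

### 3.1 Joint Releases

**Definition 3.1 (Joint release).** A *joint release* of $\mathcal M_1,\dots,\mathcal M_k$ is any mechanism $\mathcal J$ with output $(\omega_1,\dots,\omega_k)$ such that $\omega_i$ is distributed as $\mathcal M_i(x)$ for all $i$ and $x$. For a nonempty *coalition* $T\subseteq[k]$, let $\rho_j(\mathcal J,T)$ and $\rho(\mathcal J,T)$ be the personal and ordinary parameters of $(\omega_i)_{i\in T}$.

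Let $B$ stack all the $B_i$, and let $B_T$ stack those with $i\in T$. A joint release is *Gaussian* if it equals $Bx+\mathcal N(0,\Sigma)$ for a fixed $\Sigma\succeq0$ with diagonal blocks $\Sigma_{ii}=I$. We write $\Sigma_T$ for the principal submatrix belonging to $T$.

Definition 3.1 also allows dependence that is non-Gaussian or that changes with the data. At small budgets this freedom gains almost nothing.

**Lemma 3.2.** For every joint release $\mathcal J$ there is a Gaussian joint release $\mathcal G$ such that, for all $T$ and $j$,
$$\rho_j(\mathcal J,T)\ \ge\ \tfrac12\ln\bigl(1+2\rho_j(\mathcal G,T)\bigr).$$

### 3.2 Benchmarks for a Coalition

Call $N\succeq0$ *common to $T$* if $N\preceq C_i$ for every $i\in T$. Running this common mechanism and all the residuals has cost matrix
$$D_T(N)=N+\sum_{i\in T}(C_i-N).$$

**Definition 3.3 (Overhead).** A joint release $\mathcal J$ has *overhead* at most $\alpha$ if
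$$\rho_j(\mathcal J,T)\le\alpha\cdot\tfrac12D_T(N)_{jj}$$
for every coalition $T$, every $N$ common to $T$, and every record type $j$. Let $\alpha(k)$ be the infimum of the numbers $\alpha$ such that any $k$ linear Gaussian mechanisms have a joint release with overhead at most $\alpha$.

Since $C_i\preceq D_T(N)$ for each $i\in T$, independent noise gives $\alpha(k)\le k$. Some loss occurs already for two mechanisms, because different common mechanisms can favor different record types.

**Proposition 3.4.** $\alpha(2)=\frac12(1+\sqrt2)$.

Our second benchmark allows any Gaussian way of sharing noise:
$$\rho^*(T)=\min_{\mathcal G\text{ Gaussian}}\rho(\mathcal G,T).$$
The minimum exists because (1) is lower semicontinuous in $\Sigma$ and the admissible covariances form a compact set. The restriction to Gaussian releases is mild. If any joint release has $\rho(\mathcal J,T)\le1$, then Lemma 3.2 gives $\rho^*(T)\le3.2\,\rho(\mathcal J,T)$.

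### 3.3 Summary of the Bounds

The table lists our bounds on the worst-case loss factor. Here $q$ is a prime power.

| Parameter | Benchmark | Lower bound | Upper bound (all $k\ge2$) |
|---|---|---|---|
| Personal | Decomposition | $\frac12(1+\sqrt k)$ for $k=q^2$ | $1+\frac12\sqrt{k-1}$ |
| Ordinary | $\rho^*(T)$ | $\frac14(1+\sqrt k)$ for $k=q^2$ | $128\sqrt k$ |
| Ordinary | Decomposition | $\frac19k^{1/6}$ for $k=q^3$, $q\ge4$ | $1+\frac12\sqrt{k-1}$ |

The square root reflects a balance between two strategies. Independent noise loses at most $|T|$, so it suits small coalitions. A large coalition benefits if every analyst devotes about $1/k$ of their noise to imitating each other analyst. About $|T|/k$ of its noise is then aligned with its own members. The two effects meet at $|T|=\sqrt k$, and the hardest coalitions turn out to be the lines of a finite plane.

## 4 Related Work

The closest work is [1], which supplies the decomposition and computes a maximal common mechanism for a given set of mechanisms. It does not consider several coalitions at once. Our lower bounds do not affect its guarantee for selecting a single mechanism.

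Correlated releases of *one* statistic at several privacy levels were studied by Li et al. [5], Koufogiannis et al. [6], and Andersson et al. [7]. In that setting a coalition need learn no more than its best-informed member. Our results show that lossless sharing fails by a polynomial factor when analysts ask different queries.

Matrix mechanisms such as [4] minimize the privacy cost of one collection of accuracy requirements. Nikolov, Tang and Ullman [8] and Nikolov and Tang [9] answer queries online within polylogarithmic factors of the best offline factorization. These guarantees concern the whole transcript, whereas we compare every subset of the answers with its own optimum. Recent work on Gaussian information decomposition [10, 11] also optimizes over common channels or couplings, for a fixed set of sources and with mutual information as the objective.

Several of our tools come from elsewhere. Competing with every subset at once is the *universal approximation* framework of Jia et al. [12]. Algorithm 2 adapts the greedy grouping idea used there for set cover, and mixes noise across scales to avoid a logarithmic factor. Algorithm 1 uses the parallel sum of Anderson and Duffin [13]. Lemma 3.2 is the Hammersley–Chapman–Robbins argument, which Nikolov and Tang [14] applied to unbiased private mechanisms. Our phases on the affine plane come from the finite symplectic Fourier transform, familiar from discrete phase space [15]. The triangle-free line system is of the type introduced by Wenger [16].

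## 5 Algorithms

### 5.1 Competing with Every Decomposition

The first algorithm examines only pairs of mechanisms. It never enumerates coalitions and solves no optimization problem.

> **Algorithm 1: SharedRelease$(\mathcal M_1,\dots,\mathcal M_k)$**, for $k\ge2$
>
> 1. Set $c=\sqrt{k-1}$ and $K=1+c/2$.
> 2. Form the symmetric block matrix $A$ with $A_{ii}=0$ and $A_{il}=2B_i(C_i+C_l)^\dagger B_l^\top$ for $i\ne l$.
> 3. Set $R=\frac1K\left(I+\frac{(A+cI)^2}{4c}\right)$.
> 4. Obtain $\Sigma$ from $R$ by replacing each diagonal block with the identity.
> 5. Return the mechanism $Bx+\mathcal N(0,\Sigma)$.

**Theorem 5.1.** For any $k\ge2$ linear Gaussian mechanisms, the matrix $\Sigma$ in Algorithm 1 is positive definite. For every coalition $T$ and every $N$ common to $T$,
$$B_T^\top\Sigma_T^{-1}B_T\ \preceq\ \Bigl(1+\tfrac12\sqrt{k-1}\Bigr)D_T(N).$$

### 5.2 Competing with Every Gaussian Release

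The second algorithm sorts analysts by budget and looks for large groups that can be served cheaply together. Analysts with $B_i=0$ receive independent noise and are otherwise ignored.

> **Algorithm 2: GroupedRelease$(\mathcal M_1,\dots,\mathcal M_k)$**
>
> 1. For each integer $a$, let $V_a=\{i:16^{a-1}<\rho^*(\{i\})\le16^a\}$.
> 2. For each nonempty $V_a$ and each integer $m\ge0$, choose an inclusion-maximal family of disjoint *groups* $Q\subseteq V_a$ satisfying $|Q|\ge4^m\sqrt k$ and $\rho^*(Q)\le16^{a+m}$.
> 3. Let $\Gamma_{a,m}$ be the block diagonal covariance on $V_a$ that attains $\rho^*(Q)$ on each group and gives ungrouped analysts independent noise.
> 4. Return the Gaussian joint release with $\Sigma=\bigoplus_a\sum_{m\ge0}2^{-m-1}\Gamma_{a,m}$.

Once $4^m>\sqrt k$ there are no groups, so $\Gamma_{a,m}=I$. Step 2 searches over subsets, and we make no claim about its running time.

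**Theorem 5.2.** For any $k$ linear Gaussian mechanisms, the release $\mathcal G$ of Algorithm 2 satisfies $\rho(\mathcal G,T)\le128\sqrt k\,\rho^*(T)$ for every coalition $T$.

## 6 Lower Bounds

In each construction, the analysts are the points of a finite geometry and the relevant coalitions are its lines. Every line $L$ has two record types of its own, $(L,0)$ and $(L,1)$. Protecting them requires the analysts on $L$ to correlate their noise in a specific pattern. The patterns of different lines conflict.

### 6.1 Personal Privacy Parameters

**Theorem 6.1.** Let $k=q^2$ with $q$ a prime power, let $\rho>0$, and let $1/q<\theta<1$. There are linear Gaussian mechanisms indexed by $\mathbb F_q^2$ with the following properties.

- Every affine line $L$ has a greatest common matrix $N_L$. Its decomposition has personal parameter $\rho$ for both $(L,0)$ and $(L,1)$.
- For every Gaussian joint release $\mathcal G$, some $L$ and $\sigma\in\{0,1\}$ satisfy $\rho_{(L,\sigma)}(\mathcal G,L)\ge\frac\theta2(1+\sqrt k)\rho$.

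Consequently, for these $k$,
$$\tfrac12\bigl(1+\sqrt k\bigr)\ \le\ \alpha(k)\ \le\ 1+\tfrac12\sqrt{k-1},$$
and $\alpha(k)=(\frac12+o(1))\sqrt k$ as $k\to\infty$ through all integers.

Because $N_L$ is greatest, it is the only maximal common matrix of $L$. The lower bound therefore applies whichever rule is used to choose a maximal common mechanism, including the rule in [1].

### 6.2 Ordinary Privacy Parameters

The record type that suffers in Theorem 6.1 need not be the most expensive one. The next two theorems concern the maximum over record types.

**Theorem 6.2.** Let $k=q^2$ with $q$ a prime power, and let $\rho>0$. There are $k$ mechanisms, each with two linear queries and ordinary parameter $\rho$, such that every line has $\rho^*(L)\le2\rho$. Yet every Gaussian joint release $\mathcal G$ has a line with $\rho(\mathcal G,L)\ge\frac12(1+\sqrt k)\rho$.

**Theorem 6.3.** Let $k=q^3$ with $q\ge4$ a prime power, and let $\rho>0$. There are $k$ linear Gaussian mechanisms, each with ordinary parameter $\rho$, such that every line of the construction has a decomposition with ordinary parameter at most $3\rho$. Yet every Gaussian joint release $\mathcal G$ has such a line with $\rho(\mathcal G,L)\ge\frac13k^{1/6}\rho$.

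By Lemma 3.2, each lower bound $b$ on a privacy parameter in this section holds for arbitrary joint releases in the form $\frac12\ln(1+2b)$. This is at least $b/2$ when $b\le1$, and it is $(1-o(1))b$ as $\rho\to0$.

## 7 Conclusions

The savings of the common mechanism cannot be given to all coalitions at once. Measured per record type, the worst-case loss is $(\frac12+o(1))\sqrt k$. When $k$ is the square of a prime power, a closed-form release comes within $1/2$ of the best possible guarantee. Measured by ordinary zCDP against each coalition's best Gaussian release, the worst-case loss is $\Theta(\sqrt k)$.

Two questions remain open. The first is whether $\alpha(k)\le\frac12(1+\sqrt k)$ for every $k$, as it is for $k=2$. The second is the correct exponent in the setting of Theorem 6.3, which lies between $1/6$ and $1/2$.

## References

[1] Y. Xiao, G. Wang, D. Zhang, D. Kifer. Answering private linear queries adaptively using the common mechanism. arXiv:2212.00135, 2022.

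[2] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[3] H. Ebadi, D. Sands, G. Schneider. Differential privacy: now it's getting personal. POPL, 2015.

[4] Y. Xiao, Z. Ding, Y. Wang, D. Zhang, D. Kifer. Optimizing fitness-for-use of differentially private linear queries. PVLDB, 2021.

[5] Y. Li, M. Chen, Q. Li, W. Zhang. Enabling multilevel trust in privacy preserving data mining. IEEE TKDE, 2012.

[6] F. Koufogiannis, S. Han, G. Pappas. Gradual release of sensitive data under differential privacy. Journal of Privacy and Confidentiality, 2016.

[7] J. D. Andersson, L. Retschmeier, B. Nelson, R. Pagh. Private lossless multiple release. arXiv:2505.22449, 2025.

[8] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.

[9] A. Nikolov, H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

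[10] A. Kolchinsky. Redundancy and synergy in multivariate Gaussians via the Blackwell order. arXiv:2610.07360, 2026.

[11] O. Sheelo, T. Golan, A. Pakman. Gaussian BROJA partial information decomposition in closed form. arXiv:2610.13464, 2026.

[12] L. Jia, G. Lin, G. Noubir, R. Rajaraman, R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. STOC, 2005.

[13] W. Anderson, R. Duffin. Series and parallel addition of matrices. J. Math. Anal. Appl., 1969.

[14] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS, 2024.

[15] W. Wootters. A Wigner-function formulation of finite-state quantum mechanics. Annals of Physics, 1987.

[16] R. Wenger. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. J. Combin. Theory Ser. B, 1991.

## A Proofs from Section 3

**Proof of Lemma 3.2.** Let $\Sigma$ be the covariance of the output of $\mathcal J$ at $x=0$. Its diagonal blocks are identities, so it defines a Gaussian joint release $\mathcal G$.

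Fix $T$ and $j$ with $\rho_j(\mathcal J,T)$ finite. Let $P$ and $P'$ be the laws of $\omega_T=(\omega_i)_{i\in T}$ at $x=0$ and $x=e_j$. Their means are $0$ and $B_Te_j$. For every $w$, Cauchy–Schwarz and the Rényi bound of order 2 give
$$\langle w,B_Te_j\rangle^2=\Bigl(\mathbb E_P\Bigl[\Bigl(\frac{dP'}{dP}-1\Bigr)\langle w,\omega_T\rangle\Bigr]\Bigr)^2\le\bigl(e^{2\rho_j(\mathcal J,T)}-1\bigr)\,w^\top\Sigma_Tw.$$
By (1), $2\rho_j(\mathcal G,T)\le e^{2\rho_j(\mathcal J,T)}-1$. ∎

**Lemma A.1 (Parallel sum [13]).** If $0\preceq N\preceq C$ and $N\preceq C'$, then for every real vector $x$,
$$x^\top C(C+C')^\dagger C'x=\min_y\bigl[y^\top Cy+(x-y)^\top C'(x-y)\bigr]\ge\tfrac12x^\top Nx.$$

*Proof.* The range of $C'$ lies in that of $C+C'$, so $y=(C+C')^\dagger C'x$ is a minimizer. Substituting it gives the equality. Replacing $C$ and $C'$ by $N$ cannot increase the minimum, which is then attained at $y=x/2$. ∎

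**Proof of Proposition 3.4.** *Upper bound.* Two positive semidefinite matrices are simultaneously diagonalizable by congruence. In such coordinates, let $C_1$ and $C_2$ have diagonal entries $a_l$ and $b_l$. Run the mechanism whose cost matrix is diagonal with entries $\max(a_l,b_l)$, and answer both analysts from it.

By Lemma A.1, every common $N$ is at most the diagonal matrix with entries $2a_lb_l/(a_l+b_l)$. Thus $D_{\{1,2\}}(N)$ is at least the diagonal matrix with entries $(a_l^2+b_l^2)/(a_l+b_l)$. Both entries are read as zero if $a_l=b_l=0$. The inequality $a(a+b)\le\frac{1+\sqrt2}2(a^2+b^2)$ now gives the bound. Singleton coalitions lose nothing.

*Lower bound.* Let $r=\sqrt2-1$ and take
$$C_1=\eta\begin{pmatrix}1&r\\r&1\end{pmatrix},\qquad C_2=\eta\begin{pmatrix}1&-r\\-r&1\end{pmatrix}.$$
For each $j$, the matrix $N=\eta(1-r^2)e_je_j^\top$ is common and has $D_{\{1,2\}}(N)_{jj}=\eta(1+r^2)$.

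A Gaussian joint release with finite parameters has a cost matrix $J$ that dominates $C_1$ and $C_2$. Testing on $(1,1)$ and $(1,-1)$ gives $\operatorname{tr}J\ge2\eta(1+r)$, so some $J_{jj}\ge\eta(1+r)$. The ratio $(1+r)/(1+r^2)$ equals $\frac12(1+\sqrt2)$. Apply Lemma 3.2 and let $\eta\to0$. ∎

## B Proofs from Section 5

**Proof of Theorem 5.1.**

*Step 1: The release is valid.* Fix $i\ne l$. The matrix
$$\Pi=\begin{bmatrix}B_i\\B_l\end{bmatrix}(C_i+C_l)^\dagger\begin{bmatrix}B_i\\B_l\end{bmatrix}^\top$$
is an orthogonal projection. Since $A_{il}$ is a block of the orthogonal matrix $2\Pi-I$, we have $\|A_{il}\|\le1$. Therefore
$$KR_{ii}=I+\frac{c^2I+\sum_{l\ne i}A_{il}A_{il}^\top}{4c}\preceq\Bigl(1+\frac{2c^2}{4c}\Bigr)I=KI.$$
It follows that $\Sigma\succeq R\succeq I/K$.

*Step 2: Restriction to a coalition.* Let $t=|T|$, and let $A_T$ be the principal submatrix of $A$ on $T$. The corresponding submatrix of $(A+cI)^2$ is
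$$(A_T+cI)^2+A_{T,T^c}A_{T,T^c}^\top\ \succeq\ (A_T+cI)^2.$$
Hence $\Sigma_T\succeq f(A_T)/K$, where
$$f(\lambda)=1+\frac{(\lambda+c)^2}{4c}\ \ge\ 1+\max(\lambda,0).$$

*Step 3: A linear bound on the inverse.* Every eigenvalue $\lambda$ of $A_T$ is at most $t-1$, because
$$w^\top A_Tw\le\sum_{i\ne l}\|w_i\|\|w_l\|\le(t-1)\|w\|^2.$$
We claim that $1/f(\lambda)\le1-\lambda/t$. For $\lambda\le0$, this follows from $f\ge1$. For $0\le\lambda\le t-1$, it follows from
$$(1+\lambda)(t-\lambda)=t+\lambda(t-1-\lambda)\ge t.$$
Inversion reverses the Loewner order, so
$$\Sigma_T^{-1}\preceq Kf(A_T)^{-1}\preceq K(I-A_T/t).$$

*Step 4: Comparison with the decomposition.* Let $N$ be common to $T$. For distinct $i,l\in T$ and every real $x$, Lemma A.1 gives
$$x^\top B_i^\top A_{il}B_lx=2x^\top C_i(C_i+C_l)^\dagger C_lx\ge x^\top Nx.$$
Summing over ordered pairs gives $B_T^\top A_TB_T\succeq t(t-1)N$. By Step 3,
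$$B_T^\top\Sigma_T^{-1}B_T\preceq K\Bigl(\sum_{i\in T}C_i-(t-1)N\Bigr)=KD_T(N).\qquad∎$$

**Proof of Theorem 5.2.** Three properties follow from (1).

- Restricting $\Sigma$ and $v$ to a subset of the coordinates cannot increase the cost. In particular, $\rho^*$ is monotone under inclusion.
- If $\Sigma\succeq\lambda\Gamma$ with $\lambda>0$, then $\operatorname{cost}(\Sigma,v)\le\operatorname{cost}(\Gamma,v)/\lambda$.
- For block diagonal $\Sigma$, the cost is at most the sum of the costs of the blocks, by Cauchy–Schwarz.

The weights $2^{-m-1}$ sum to one, so the algorithm returns a joint release. Fix a nonempty $T$ consisting of analysts with $B_i\neq0$, and choose the integer $h$ with $16^{h-1}<\rho^*(T)\le16^h$. By monotonicity, $T$ meets only classes $V_{h-m}$ with $m\ge0$.

Consider $T\cap V_{h-m}$ under the covariance $\Gamma_{h-m,m}$. There are at most $4^{-m}\sqrt k$ groups, and each contributes at most $16^h$ to the ordinary parameter.

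The ungrouped members of $T\cap V_{h-m}$ form a set with $\rho^*\le16^h$. By maximality of the family of groups, this set has fewer than $4^m\sqrt k$ members. Each contributes at most $16^{h-m}$.

The total for this class is therefore at most $2\cdot4^{-m}\sqrt k\,16^h$. The block of $\Sigma$ on $V_{h-m}$ dominates $2^{-m-1}\Gamma_{h-m,m}$, so
$$\rho(\mathcal G,T)\le\sum_{m\ge0}2^{m+1}\cdot2\cdot4^{-m}\sqrt k\,16^h=8\sqrt k\,16^h\le128\sqrt k\,\rho^*(T).\qquad∎$$

## C Proofs from Section 6

### C.1 Line Systems with Phases

A *line system* has $k$ points and $n$ lines. Each line has $q$ points, each point lies on $h$ lines, and distinct lines share at most one point. Each line carries a vector $s_L\in\mathbb C^k$ whose entries have modulus one on $L$ and vanish elsewhere. Let $S$ be the matrix with columns $s_L$, and put
$$F=\frac{q^2n}{k\|S\|^2}.$$

Write $\iota=\sqrt{-1}$. Encode a dataset as $z\in\mathbb C^n$ with $z_L=x_{(L,0)}+\iota x_{(L,1)}$, so that adding a record of type $(L,\sigma)$ adds $\iota^\sigma e_L$ to $z$. *Standard complex noise* has independent $\mathcal N(0,1)$ real and imaginary parts. For a complex matrix $B_u$, releasing $B_uz$ plus such noise is a real linear Gaussian mechanism. Its cost matrix has quadratic form $\|B_uz\|^2$.

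**Lemma C.1.** Suppose each analyst $u$ has a complex linear statistic $Y_u$ of $\omega_u$ whose noise is standard complex. Suppose that, for some $\kappa>0$, adding a record of type $(L,\sigma)$ shifts the mean of $Y_u$ by $\kappa\iota^\sigma s_L(u)$ whenever $u\in L$. Then every Gaussian joint release $\mathcal G$ has some $(L,\sigma)$ with
$$\rho_{(L,\sigma)}(\mathcal G,L)\ge\kappa^2F/2.$$

*Proof.* Let $\xi=Y-\mathbb EY$. However the analysts' noise is correlated,
$$\sum_L\mathbb E|s_L^*\xi|^2=\mathbb E\|S^*\xi\|^2\le2k\|S\|^2.$$
The left side is the sum of the variances of the $2n$ real statistics $\operatorname{Re}(\iota^{-\sigma}s_L^*Y)$. One of them thus has variance at most $k\|S\|^2/n$. It uses only the outputs of its line $L$, and a record of type $(L,\sigma)$ shifts its mean by $\kappa q$. Apply (1). ∎

Fix a nontrivial additive character $\chi$ of $\mathbb F_q$.

**Lemma C.2.** The affine lines of $\mathbb F_q^2$ admit phases for which all eigenvalues of $S^*S$ lie in $\{0,2q\}$, and $F=(q+1)/2$.

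*Proof.* Here $k=q^2$, $n=q^2+q$ and $h=q+1$. Write $[u,v]=u_1v_2-u_2v_1$ and $H_{uv}=\chi([u,v])$. The matrix $H$ is Hermitian with unit diagonal, and
$$(H^2)_{uv}=\sum_w\chi([u-v,w])=q^2\,\mathbf 1\{u=v\}.$$
So its eigenvalues are $\pm q$.

Choose a point $p_L$ on each line, and set $s_L(u)=\chi([u,p_L])$ for $u\in L$. If $u,v\in L$, then $[u-p_L,v-p_L]=0$, which gives $s_L(u)\overline{s_L(v)}=H_{uv}$. Two distinct points lie on exactly one line, so $SS^*=qI+H$. Both claims follow. ∎

**Lemma C.3.** There is a line system on $\mathbb F_q^3$ with $F\ge q/3$ and the following property. If $u\notin L'$, then at most one line through $u$ meets $L'$.

*Proof.* For $t,b,b'\in\mathbb F_q$, take the line
$$\{(y,\ ty+b,\ t^2y+b'):y\in\mathbb F_q\},$$
with phase $\chi(t^3y)$ at the point with parameter $y$. Then $n=k=q^3$ and $h=q$.

If two lines through $u\notin L'$ both met $L'$, the three lines would have distinct and linearly dependent directions. This is impossible, since any three distinct vectors $(1,t,t^2)$ are independent.

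Apply unitary Fourier transforms in $(b,b')$ and in the last two point coordinates. They split $S$ into $q\times q$ blocks with entries $\chi(y\,p(t))$, one block for each polynomial $p(t)=t^3+\nu t^2+\mu t$. The Gram matrix of such a block has entries $q\,\mathbf 1\{p(t)=p(t')\}$. A cubic takes each value at most three times, so $\|S\|^2\le3q$. ∎

### C.2 Mechanisms with Prescribed Common Parts

Given a line system and $0<\theta<1$, define
$$G=I+\theta(S^*S-qI).$$
This matrix has unit diagonal. An off-diagonal entry has modulus $\theta$ if the two lines meet, and is zero otherwise.

Let $P_u$ be the set of lines through $u$, and let $a_u=(\overline{s_L(u)})_{L\in P_u}$. Although $G$ may be indefinite, its principal submatrix on $P_u$ is positive definite:
$$G_u=(1-\theta)I+\theta a_ua_u^*.$$
Let $G[P_u,:]$ consist of the rows of $G$ indexed by $P_u$. Give analyst $u$ the query matrix
$$B_u=\sqrt{2\rho}\;G_u^{-1/2}\,G[P_u,:]. \tag{2}$$

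**Lemma C.4.** The mechanisms (2) have the following properties.

(a) The matrix $N_L$ with quadratic form $2\rho|(Gz)_L|^2$ is common to $L$. For $j=(L,\sigma)$ and $u\in L$, we have $(C_u)_{jj}=D_L(N_L)_{jj}=2\rho$.

(b) Every Gaussian joint release $\mathcal G$ has some $(L,\sigma)$ with $\rho_{(L,\sigma)}(\mathcal G,L)\ge\theta F\rho$.

*Proof.* (a) For $u\in L$, the vector $w=G_u^{1/2}e_L$ has norm one and satisfies
$$B_ue_L=\sqrt{2\rho}\,w,\qquad w^*B_uz=\sqrt{2\rho}\,(Gz)_L.$$
Cauchy–Schwarz gives $2\rho|(Gz)_L|^2\le\|B_uz\|^2$, so $N_L$ is common. At $z=\iota^\sigma e_L$, both sides equal $2\rho$. The residuals therefore contribute nothing for this record type.

(b) Put $Y_u=a_u^*\omega_u/\sqrt h$. Its noise is standard complex because $\|a_u\|^2=h$. The vector $a_u$ is an eigenvector of $G_u$ with eigenvalue $1-\theta+\theta h$. For $L\ni u$, this gives
$$\frac{a_u^*B_ue_L}{\sqrt h}=\kappa s_L(u),\qquad\kappa^2=2\rho\,\frac{1-\theta+\theta h}{h}\ge2\rho\theta.$$
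Apply Lemma C.1. ∎

### C.3 Proofs of the Theorems

**Proof of Theorem 6.1.** Use (2) with the plane of Lemma C.2. Lemma C.4 gives both listed properties, except for the claim that $N_L$ is greatest.

The eigenvalues of $G$ are $1\pm\theta q$, so $G$ is invertible. Change variables to $y=Gz$. A matrix $N$ common to $L$ vanishes on the subspace $\{y:y|_{P_u}=0\}$ for each $u\in L$. Since $\bigcap_{u\in L}P_u=\{L\}$, these subspaces span $\{y:y_L=0\}$. Hence the quadratic form of $N$ depends only on $y_L$. At $z=\lambda e_L$ we have $y_L=\lambda$, and the form is at most $\|B_uz\|^2=2\rho|\lambda|^2$. Thus $N\preceq N_L$.

By Lemma 3.2, every joint release of these mechanisms has overhead at least
$$\frac{\ln\bigl(1+\theta(q+1)\rho\bigr)}{2\rho}.$$
Letting $\rho\to0$ and $\theta\to1$ gives $\alpha(q^2)\ge(q+1)/2$. Theorem 5.1 gives the upper bound.

Finally, $\alpha(k)$ is nondecreasing, since extra analysts only add constraints. By the prime number theorem, the largest prime at most $\sqrt k$ is $(1-o(1))\sqrt k$. This proves the asymptotic statement. ∎

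**Proof of Theorem 6.2.** Use the plane of Lemma C.2. Let analyst $u$ receive
$$\sqrt{2\rho}\sum_{L\ni u}s_L(u)z_L$$
plus standard complex noise. This mechanism has two real queries and ordinary parameter $\rho$. Lemma C.1, with $Y_u=\omega_u$ and $\kappa^2=2\rho$, gives the lower bound $(q+1)\rho/2$.

To bound $\rho^*(L)$, take independent standard complex noises $W$ and $W_u$, and compute
$$X=\sqrt{2\rho}\,z_L+\frac W{\sqrt2},\qquad X_u=\sqrt{2\rho}\sum_{L'\ni u,\ L'\ne L}s_{L'}(u)z_{L'}+\frac{W_u}{\sqrt2}\quad(u\in L).$$
Then $\omega_u=s_L(u)X+X_u$ has the required distribution. Give the analysts outside $L$ independent noise.

Every other line meets $L$ at most once. Each record type therefore affects at most one of the quantities $X$ and $X_u$, and that quantity has parameter $2\rho$. Hence $\rho^*(L)\le2\rho$. ∎

**Proof of Theorem 6.3.** Use (2) with the system of Lemma C.3 and $\theta=q^{-1/2}\le\frac12$. If $u\notin L'$, the column $G[P_u,L']$ has at most one nonzero entry, of modulus $\theta$. Since $G_u\succeq(1-\theta)I$,
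$$\|B_ue_{L'}\|^2\le\frac{2\rho\theta^2}{1-\theta}\le\frac{4\rho}q.$$
If $u\in L'$, then $\|B_ue_{L'}\|^2=2\rho$. So every mechanism has ordinary parameter $\rho$.

Fix a line $L$. For its own record types, $D_L(N_L)_{jj}=2\rho$ by Lemma C.4(a). For a record type $j$ of another line $L'$, at most one member of $L$ lies on $L'$, so
$$D_L(N_L)_{jj}\le\sum_{u\in L}\|B_ue_{L'}\|^2\le2\rho+q\cdot\frac{4\rho}q=6\rho.$$
The decomposition thus has ordinary parameter at most $3\rho$.

By Lemma C.4(b), every Gaussian joint release has a line with parameter at least $\theta q\rho/3=k^{1/6}\rho/3$. ∎
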